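\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{center}
{\LARGE \bf Annealed Importance Sampling without Equilibration}\\[12pt]
Claude. Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.} Neal showed that the spread of the weights in annealed importance sampling falls as $\sigma^2/n$ with the number of transitions, $n$, on the assumption that every transition yields an independent point. Here a law of the same form is proved, at finite $n$, for ordinary Gibbs sampling and Metropolis updates. The density need not be log-concave, and the updates need not mix. The price is that $\sigma^2$ is increased by a multiple of the Wasserstein action, $\cA$, of the annealing path. For a $K$-dimensional density whose logarithm has Hessian bounded by $L$, it follows that $O(KL\cA/\eps^2)$ evaluations of the density give an unbiased estimate of the normalizing constant with relative error $\eps$. The best previous bound in this setting was $\widetilde O(KL^2\cA^2/\eps^4)$, and required gradients. With gradients, the new bound becomes $\widetilde O(\sqrt K L\cA/\eps^2)$. Lower bounds show that the dependence on $L\cA$ and $\eps$ is optimal up to logarithmic factors, and that the dependence on $K$ is too, among methods that examine one coordinate at a time.

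\section{Introduction}

Many calculations in Bayesian inference and statistical physics require the integral of a positive function of $K$ variables that we can evaluate but cannot integrate analytically. Annealed importance sampling (Neal 1998; see also Jarzynski 1997) joins this function to a tractable one by a path of intermediate distributions. A state is carried along the path by Markov transitions, and a weight is attached to the result.

Neal established two properties of this method. First, the weights are exactly right on average, as long as each transition leaves its own distribution invariant. Second, when $n$ intermediate distributions are used, the log weights have variance close to $\sigma^2/n$, where $\sigma^2$ is a constant determined by the path. For independent, identically distributed components, $\sigma^2$ is proportional to $K$.

The second result is asymptotic, and assumes that each transition produces an independent draw from its distribution. Neal pointed out that this is unrealistic, and suggested that cheap transitions spread over many more distributions would do better in practice. The cheapest transitions change just one coordinate, and leave the state almost where it was. One would like to know what becomes of the $\sigma^2/n$ law in this case, when the components are dependent and the Markov chains may take arbitrarily long to converge.

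The strongest guarantee I know of that assumes neither log-concavity nor rapid mixing is due to Guo, Tao, and Chen (2026). They consider $f=e^{-V}$, with the Hessian of $V$ bounded in norm by $L$, and measure the difficulty of the path by its \emph{action}, $\cA$, the integral of its squared speed in Wasserstein distance. Using discretized Langevin dynamics, they estimate $\int f$ to relative error $\eps$ at a cost whose leading term is
\begin{equation}
  \widetilde O\big(K\,(L\cA/\eps^2)^2\big)
  \label{eq-gtc}
\end{equation}
gradient evaluations. Here and below, $\widetilde O$ hides logarithmic factors.

I show in this paper that Neal's own procedure does better than this. Let $w_*$ be the weight divided by its expectation. After $n$ sweeps of random-scan Gibbs sampling, with the distribution changed before every single update,
\begin{equation}
  E\big[(\sqrt{w_*}-1)^2\big]\ \le\ \frac{\sigma^2+J\cA}{2n}
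  \label{eq-main}
\end{equation}
where $J\le 2L$ bounds the interaction between coordinates. For independent components $J=0$, and Neal's law reappears. A similar bound holds for Metropolis updates. In the setting of~(\ref{eq-gtc}), it reduces the cost to
\begin{equation}
  O\big(K\,L\cA/\eps^2\big)\ \mbox{ values of $V$,}\qquad\mbox{or}\qquad
  \widetilde O\big(\sqrt K\,L\cA/\eps^2\big)\ \mbox{ gradients.}
  \label{eq-costs}
\end{equation}
The factor saved, $L\cA/\eps^2$, is always at least $K/(27\eps^2)$. No algorithm can save a further power of it.

The procedure is set out in Section~\ref{sec-proc}. Section~\ref{sec-acc} bounds the spread of the weights for arbitrary transitions, and Section~\ref{sec-eff} evaluates this bound for particular ones, giving~(\ref{eq-main}). The costs~(\ref{eq-costs}) are derived in Section~\ref{sec-cool}, and the lower bounds in Section~\ref{sec-low}. Sections~\ref{sec-lang} and~\ref{sec-mix} relate these results to earlier work, and Section~\ref{sec-disc} discusses what they leave open.

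\section{The annealing procedure with a random schedule}\label{sec-proc}

Let $f_t$, for $0\le t\le1$, be positive integrable functions on a standard Borel space with a $\sigma$-finite measure $dx$. Write $Z_t=\int f_t\,dx$ and $p_t=f_t/Z_t$. We can sample from $p_0$, and are interested in $p_1$. (Neal numbers the distributions in the opposite direction.) A subscript $t$ on $E$, $\Var$, or $\Cov$ refers to $p_t$. Put
\begin{equation}
  U_t=\frac{\partial}{\partial t}\log f_t,\qquad
  v_t=\Var_t(U_t),\qquad \sigma^2=\int_0^1 v_t\,dt
\end{equation}
For the geometric path, $f_t=f_0^{1-t}f_1^{\,t}$, this $\sigma^2$ is the constant in Neal's analysis.

I will assume that the path is \emph{regular}. This means that $\sigma^2<\infty$, and that $\psi_t=\sqrt{p_t}$ is an absolutely continuous curve in $L^2(dx)$ whose derivative, for almost all $t$, is the one found by formal differentiation:
\begin{equation}
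  \dot\psi_t\ =\ \tfrac12\,(U_t-E_tU_t)\,\psi_t
  \label{eq-reg}
\end{equation}
By dominated convergence, a geometric path is regular whenever $\log(f_1/f_0)$ has finite second moment under both $p_0$ and $p_1$.

For each $t$ we have a transition, $T_t$, that leaves $p_t$ invariant. It need not be reversible or ergodic. All these objects are taken to be jointly measurable in $t$ and the state. Given a rate $n>0$, one run is as follows:
\begin{equation}
\begin{array}{l}
  \mbox{Draw $t_1<\cdots<t_m$ from a Poisson process of rate $n$ on $(0,1)$.}\\[3pt]
  \mbox{Draw $x_0$ from $p_0$.}\\[3pt]
  \mbox{For $j=1,\ldots,m$, draw $x_j$ by applying $T_{t_j}$ to $x_{j-1}$.}
\end{array}
\label{eq-run}
\end{equation}
With $t_0=0$ and $t_{m+1}=1$, the run returns the point $x_m$ and the weight
\begin{equation}
  w\ =\ \prod_{j=0}^{m}\frac{f_{t_{j+1}}(x_j)}{f_{t_j}(x_j)}
  \label{eq-w}
\end{equation}
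The expected number of transitions is $n$. Write $w_*=wZ_0/Z_1$, which is the same product with $p$ in place of $f$.

Once the schedule has been drawn, this is exactly Neal's procedure, and so it is valid. Indeed, if the weighted distribution of $x_j$ is $p_{t_j}$, the next factor of $w_*$ changes it to $p_{t_{j+1}}$, which the next transition preserves. By induction,
\begin{equation}
  E[w_*\,a(x_m)]\ =\ E_1[a]
  \label{eq-valid}
\end{equation}
for any $p_1$-integrable function $a$. In particular, $Z_0w$ is an unbiased estimate of $Z_1$.

\section{Accuracy of the estimates for arbitrary transitions}\label{sec-acc}

In this generality the weights can have infinite variance, even for a path between two Gaussians. I will therefore measure their spread by
\begin{equation}
  H\ =\ E\big[(\sqrt{w_*}-1)^2\big]\ =\ 2\,\big(1-E\sqrt{w_*}\,\big)
\end{equation}
If $\log w_*$ is Gaussian with small variance, that variance is close to $4H$.

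A bound on $H$ controls the errors of interest. For $0<\eps\le1$, the event $|w_*-1|>\eps$ implies that $|\sqrt{w_*}-1|\ge(\sqrt2-1)\eps$. By Markov's inequality, a single run therefore satisfies
\begin{equation}
  P\big(|w_*-1|>\eps\big)\ \le\ 6H/\eps^2
  \label{eq-tail}
\end{equation}
To deal with averages over $N$ independent runs, put $\xi=\sqrt{w_*}-1$, so that $w_*=(1+2\xi)+\xi^2$. The first term has variance at most $4H$ and second moment $1+2H$. The second is non-negative, with mean $H$. Treating the two terms separately gives, for any function with $|a|\le1$,
\begin{equation}
  E\,\Big|\frac1N\sum_{i=1}^N w_*^{(i)}-1\Big|\le 2\sqrt{\frac HN}+2H,\qquad
  E\,\Big|\frac1N\sum_{i=1}^N w_*^{(i)}a(x^{(i)})-E_1[a]\Big|\le\sqrt{\frac{1+2H}{N}}+2H
\end{equation}

The transitions will enter only through their Dirichlet forms,
\begin{equation}
  \cE_t(g)\ =\ \tfrac12\,E\big[(g(x')-g(x))^2\big]
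\end{equation}
in which $x$ is drawn from $p_t$, and $x'$ is drawn from $x$ using $T_t$.

\begin{theorem}\label{th-gen}
Suppose the path is regular, and let $\tau_t\ge0$ be an integrable function such that, for almost all $t$,
\begin{equation}
  \Cov_t(U_t,g)^2\ \le\ \tau_t\,\cE_t(g)\qquad\mbox{for all $g\in L^2(p_t)$}
  \label{eq-tau}
\end{equation}
Then for every $n>0$, the procedure~(\ref{eq-run}) has
\[
  H\ \le\ \frac1{2n}\int_0^1\tau_t\,dt
\]
\end{theorem}

To prove this, we follow the distribution of the state when it is weighted by the \emph{square root} of the usual weight. Let $T_t^*$ be the adjoint of $T_t$ in $L^2(p_t)$. This is a contraction, since $p_t$ is invariant. A transition takes the density $p_t\,g$ to the density $p_t\,T_t^*g$. Define a contraction on $L^2(dx)$ by
\begin{equation}
  S_t u\ =\ \psi_t\,T_t^*(u/\psi_t)
\end{equation}
Writing $g=u/\psi_t$, and using $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(dx)$, we have
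\begin{equation}
  \langle\psi_t,(I-S_t)u\rangle=0,\qquad \langle u,(I-S_t)u\rangle=\cE_t(g)
  \label{eq-S}
\end{equation}

Fix the schedule. Suppose that $x_j$, weighted by the first $j$ factors of $\sqrt{w_*}$, has density $\psi_{t_j}u$. This is so for $j=0$, with $u=\psi_0$. The next factor is $\psi_{t_{j+1}}(x_j)/\psi_{t_j}(x_j)$, which changes the density to $\psi_{t_{j+1}}u$. The next transition then replaces $u$ by $S_{t_{j+1}}u$. At the end of the run, the total mass is
\begin{equation}
  E\big[\sqrt{w_*}\ \big|\ t_1,\ldots,t_m\big]\ =\ \langle\psi_1,\ S_{t_m}\cdots S_{t_1}\psi_0\rangle
\end{equation}
Averaging over schedules, we get $1-H/2=\langle\psi_1,u_1\rangle$, where
\begin{equation}
  u_t\ =\ e^{-nt}\sum_{m=0}^\infty n^m\!\!\int_{0<t_1<\cdots<t_m<t}\!\! S_{t_m}\cdots S_{t_1}\psi_0\ dt_1\cdots dt_m
\end{equation}
This series converges in norm. Its sum is absolutely continuous, and satisfies $u_0=\psi_0$ and $\dot u_t=-n(I-S_t)u_t$ almost everywhere. With $g_t=u_t/\psi_t$, equations~(\ref{eq-reg}) and~(\ref{eq-S}) give
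\begin{equation}
  \frac d{dt}\langle\psi_t,u_t\rangle=\tfrac12\Cov_t(U_t,g_t),\qquad
  \frac d{dt}\|u_t\|^2=-2n\,\cE_t(g_t)
  \label{eq-two}
\end{equation}

Let $Q=\int_0^1\cE_t(g_t)\,dt$. Integrating the first equation in~(\ref{eq-two}), and then using~(\ref{eq-tau}) and the Cauchy--Schwarz inequality, we find that
\begin{equation}
  H\ =\ -\int_0^1\Cov_t(U_t,g_t)\,dt\ \le\ \Big(Q\int_0^1\tau_t\,dt\Big)^{1/2}
\end{equation}
Integrating the second, and noting that $\|u_1\|\ge\langle\psi_1,u_1\rangle=1-H/2\ge0$, we find that
\begin{equation}
  2nQ\ =\ 1-\|u_1\|^2\ \le\ 1-(1-H/2)^2\ \le\ H
\end{equation}
Together these give $H^2\le(H/2n)\int\tau_t\,dt$, which proves the theorem.

When $T_t$ draws an independent point, $\cE_t(g)=\Var_t(g)$, so we can take $\tau_t=v_t$, and obtain $4H\le2\sigma^2/n$. This is Neal's law, apart from a factor of two that comes from the uneven spacing of the $t_j$. The constant in the theorem cannot be lowered. For independent draws from $p_t=N(\sigma t,1)$, we have $E\sqrt{w_*}=E\exp(-\sigma^2G/8)$, where $G=\sum(t_{j+1}-t_j)^2$. Since $E[G]\sim2/n$ and $E[G^2]=o(1/n)$, it follows that $H\sim\sigma^2/(2n)$.

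\section{Efficiency of Gibbs sampling and Metropolis updates}\label{sec-eff}

From now on the state space is $\R^K$, and $f_t=e^{-V_t}$, with each $V_t$ twice continuously differentiable. Define the speed and the action of the path by
\begin{equation}
  s_t\ =\ \sup\big\{\Cov_t(U_t,g)\ :\ g\in C_c^\infty,\ E_t|\nabla g|^2\le1\big\},\qquad
  \cA\ =\ \int_0^1s_t^2\,dt
  \label{eq-speed}
\end{equation}
Since $\Cov_t(U_t,g)$ is the derivative of $E_t[g]$, the speed is the least root mean square velocity with which probability mass can be moved so as to follow the path. For distributions with finite second moments, it agrees almost everywhere with the metric derivative in the quadratic Wasserstein distance (Ambrosio, Gigli, and Savar\'e 2008, Theorem~8.3.1). So $\cA$ is the action used by Guo, Tao, and Chen. The proofs below use only the definition~(\ref{eq-speed}).

I will consider three transitions.
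\begin{itemize}
\item A \emph{Gibbs update} picks a coordinate uniformly at random, and redraws it from its conditional distribution under $p_t$.
\item A \emph{Metropolis update} picks a coordinate uniformly at random, proposes adding to it an amount uniform on $(-3/\sqrt L,\,3/\sqrt L)$, and accepts or rejects by the usual rule.
\item A \emph{proximal update} (Lee, Shen, and Tian 2021) draws $y$ from $N(x,hI)$, and then draws the new state, $x'$, from the density proportional to $f_t(x')\exp(-|x'-y|^2/2h)$.
\end{itemize}
Each of these leaves $p_t$ invariant. For the first two, we will need constants $J\ge0$ and $L>0$ such that, for all $t$, $x$, and $z$,
\begin{equation}
  \sum_{i\ne j}z_iz_j\,\partial_i\partial_jV_t(x)\ \ge\ -J|z|^2,\qquad
  \partial_i^2V_t(x)\ \le\ L\quad(i=1,\ldots,K)
  \label{eq-JL}
\end{equation}
If the Hessian is bounded in norm by $L$, these conditions hold with $J=2L$.

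\begin{theorem}\label{th-eff}
Suppose the path is regular and has finite action. Then for every $n>0$,
\begin{align}
  H&\ \le\ K\,(\sigma^2+J\cA)\,/\,2n &&\mbox{for Gibbs updates,}\label{eq-gibbs}\\
  H&\ \le\ 40K\,(\sigma^2+(J+2L)\cA)\,/\,n &&\mbox{for Metropolis updates,}\label{eq-metrop}\\
  H&\ \le\ (\sigma^2+\cA/h)\,/\,2n &&\mbox{for proximal updates.}\label{eq-prox}
\end{align}
The first bound needs only the first condition in~(\ref{eq-JL}), and the last bound needs neither.
\end{theorem}

A sweep is $K$ updates, so~(\ref{eq-gibbs}) is the bound~(\ref{eq-main}) of the introduction.

By Theorem~\ref{th-gen}, it is enough to verify~(\ref{eq-tau}) at each $t$ for which $v_t$ and $s_t$ are finite. I will fix such a $t$ and drop it from the notation. Norms and inner products in this section are those of $L^2(p)$. The idea is to write $U-E[U]$ as a divergence, and then split this divergence into pieces that a single update is able to average out.

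Let $\cL\phi=\Delta\phi-\nabla V\cdot\nabla\phi$, so that $\langle\phi,-\cL\phi\rangle=\|\nabla\phi\|^2$ for $\phi\in C_c^\infty$. Because $p$ is positive and locally Lipschitz, $\cL$ is essentially self-adjoint on $C_c^\infty$ (Wielens 1985). Equivalently, $(\delta-\cL)C_c^\infty$ is dense in $L^2(p)$ for every $\delta>0$. We can therefore choose $\phi\in C_c^\infty$ such that $(\delta-\cL)\phi$ is within $\delta$ of $U-E[U]$. Taking the inner product with $\phi$, and using the definition of $s$, gives
\begin{equation}
  \delta\|\phi\|^2+\|\nabla\phi\|^2\ \le\ s\|\nabla\phi\|+\delta\|\phi\|
  \ \le\ \tfrac12\big(s^2+\|\nabla\phi\|^2\big)+\tfrac12\delta\big(1+\|\phi\|^2\big)
\end{equation}
so that $\delta\|\phi\|^2+\|\nabla\phi\|^2\le s^2+\delta$. As $\delta\to0$, it follows that $\delta\phi\to0$, and hence that $-\cL\phi\to U-E[U]$ in $L^2(p)$, while $\limsup\|\nabla\phi\|\le s$. Consequently, if we can show that
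\begin{equation}
  \langle g,\cL\phi\rangle^2\ \le\ \big(\alpha\|\cL\phi\|^2+\alpha'\|\nabla\phi\|^2\big)\,\cE(g)
  \qquad\mbox{for all $\phi\in C_c^\infty$ and $g\in L^2(p)$}
  \label{eq-goal}
\end{equation}
then~(\ref{eq-tau}) will hold with $\tau=\alpha v+\alpha's^2$.

Consider Gibbs updates first. The adjoint of $\partial_i$ is $\partial_i^*a=a\,\partial_iV-\partial_ia$. Let $b_i=\partial_i^*\partial_i\phi$, so that $-\cL\phi=\sum_ib_i$. The product $p\,b_i$ is the derivative, with respect to $x_i$, of the compactly supported function $-p\,\partial_i\phi$. So $b_i$ has conditional mean zero given the other coordinates, $x_{-i}$. From the relation $\partial_i\partial_j^*a=\partial_j^*\partial_ia+a\,\partial_i\partial_jV$, two integrations by parts give
\begin{equation}
  \langle b_i,b_j\rangle\ =\ E\big[(\partial_i\partial_j\phi)^2\big]+E\big[\partial_i\partial_jV\ \partial_i\phi\ \partial_j\phi\big]
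  \label{eq-bochner}
\end{equation}
By~(\ref{eq-JL}), the sum of these terms over $i\ne j$ is at least $-J\|\nabla\phi\|^2$. Their sum over all $i$ and $j$ is $\|\cL\phi\|^2$. Hence
\begin{equation}
  \sum_i\|b_i\|^2\ \le\ \|\cL\phi\|^2+J\|\nabla\phi\|^2
  \label{eq-split}
\end{equation}
The Dirichlet form for Gibbs updates is $\cE(g)=K^{-1}\sum_i\|g-E[g|x_{-i}]\|^2$. Therefore
\begin{equation}
  \langle g,\cL\phi\rangle^2\ =\ \Big(\sum_i\big\langle g-E[g|x_{-i}],\,b_i\big\rangle\Big)^2\ \le\ K\,\cE(g)\sum_i\|b_i\|^2
\end{equation}
With~(\ref{eq-split}), this establishes~(\ref{eq-goal}) for $\alpha=K$ and $\alpha'=KJ$, and so proves~(\ref{eq-gibbs}).

A Metropolis update cannot average over a whole line, so we must split each $b_i$ further. Fix $i$ and $x_{-i}$, and let $\nu(z)\propto e^{-W(z)}$ be the conditional density of the $i$th coordinate, for which $W''\le L$. Let $a$, $b$, and $g$ stand for the restrictions of $\partial_i\phi$, $b_i$, and $g$ to this line, so that $b\nu=-(a\nu)'$. With $\ell=1/\sqrt L$, the Dirichlet form on the line is
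\begin{equation}
  \cE_\nu(g)\ =\ \frac1{12\ell}\iint_{|z-z'|\le3\ell}(g(z)-g(z'))^2\,\min(\nu(z),\nu(z'))\,dz\,dz'
\end{equation}
For each integer $k$, let $\chi_k$ be the triangular function that equals one at $k\ell$ and is supported on $I_k=[(k-1)\ell,(k+1)\ell]$. These functions sum to one. Put $b^{(k)}=\chi_kb-\chi_k'a$. Then $b^{(k)}\nu=-(\chi_ka\nu)'$, so $b^{(k)}$ is supported on $I_k$ and has mean zero under $\nu$. Almost everywhere, we also have
\begin{equation}
  \sum_kb^{(k)}=b,\qquad \sum_k\big(b^{(k)}\big)^2\ \le\ 2b^2+4La^2
  \label{eq-hats}
\end{equation}

Let $z_k$ minimize $W$ over $I_k$. Let $I_k'$ be an interval of length $\ell$ with $z_k$ as one endpoint, lying on a side where $W'(z_k)(z'-z_k)\le0$. It may extend beyond $I_k$. For $z'\in I_k'$ we have $W(z')\le W(z_k)+1/2$. So for any $z\in I_k$ and $z'\in I_k'$,
\[
  |z-z'|\le3\ell,\qquad \nu(z)\le e^{1/2}\min(\nu(z),\nu(z'))
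\]
Let $c_k$ be the unweighted average of $g$ over $I_k'$. By Jensen's inequality, and since almost every $z$ lies in exactly two of the $I_k$,
\begin{equation}
  \sum_k\int_{I_k}(g-c_k)^2\,\nu\,dz\ \le\ \sum_k\frac1\ell\int_{I_k}\!\int_{I_k'}(g(z)-g(z'))^2\,\nu(z)\,dz'\,dz
  \ \le\ 24e^{1/2}\,\cE_\nu(g)\ \le\ 40\,\cE_\nu(g)
\end{equation}
Now $E_\nu[gb]=\sum_kE_\nu[(g-c_k)\,b^{(k)}]$, so the Cauchy--Schwarz inequality and~(\ref{eq-hats}) give
\begin{equation}
  E_\nu[gb]^2\ \le\ 80\,\cE_\nu(g)\,E_\nu[b^2+2La^2]
\end{equation}
The full Dirichlet form, $\cE(g)$, is the average of $\cE_\nu(g)$ over $i$ and $x_{-i}$. Applying the Cauchy--Schwarz inequality over $i$ and $x_{-i}$, we get
\begin{equation}
  \langle g,\cL\phi\rangle^2\ \le\ 80K\,\cE(g)\Big(\sum_i\|b_i\|^2+2L\|\nabla\phi\|^2\Big)
\end{equation}
With~(\ref{eq-split}), this establishes~(\ref{eq-goal}) for $\alpha=80K$ and $\alpha'=80K(J+2L)$, and so proves~(\ref{eq-metrop}).

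Finally, for a proximal update the old and new states are independent given $y$, with the same distribution, so $\cE(g)=E[\Var(g(x)\,|\,y)]$. Let
\begin{equation}
  B\ =\ -\cL\phi(x)\ +\ \nabla\phi(x)\cdot(x-y)/h
\end{equation}
This is $-\cL\phi$ with $V$ replaced by the potential of $x$ given $y$, so $E[B|y]=0$. Given $x$, on the other hand, the second term is Gaussian with mean zero and variance $|\nabla\phi(x)|^2/h$. It follows that
\begin{equation}
  \langle g,\cL\phi\rangle^2\ =\ E\big[(g(x)-E[g|y])\,B\big]^2\ \le\ \cE(g)\,\big(\|\cL\phi\|^2+\|\nabla\phi\|^2/h\big)
\end{equation}
This proves~(\ref{eq-prox}), and completes the proof of the theorem.

We can now return to the effect of dimensionality. Suppose that under every $p_t$ the coordinates fall into independent groups, $x_{(1)},x_{(2)},\ldots$, whose own paths have speeds $s_{(1)},s_{(2)},\ldots$. Then $U$ is a sum of terms $U_{(k)}$, one for each group. Conditioning on the other groups shows that $\Cov(U_{(k)},g)\le s_{(k)}\|\nabla_{(k)}g\|$, and hence that
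\begin{equation}
  s^2\ \le\ \sum_k s_{(k)}^2
  \label{eq-add}
\end{equation}
Variances add as well. For identically distributed groups, the number of sweeps needed therefore grows at most linearly with $K$, as Neal predicted, although no transition comes near to producing an independent state. Independence is not essential here. The same conclusion holds for any family of problems in which $\sigma^2+J\cA=O(K)$.

\section{Demonstration on a general smooth density}\label{sec-cool}

I will now apply these results to the problem considered by Guo, Tao, and Chen (2026). We wish to estimate $Z=\int e^{-V}dx<\infty$, where $V$ is twice continuously differentiable, $V(0)=0$, $\nabla V(0)=0$, and $-LI\preceq\nabla^2V\preceq LI$. Their annealing path is
\begin{equation}
  V_t(x)\ =\ V(x)+\tfrac12\lambda(t)|x|^2,\qquad \lambda(t)=2L(1-t)^r
  \label{eq-cool}
\end{equation}
for a fixed $r\ge1$. I will call this the cooling path, and write $\cA_c$ for its action. Let $\cC(K,L,A)$ be the class of such $V$ for which $L\cA_c\le A$. The product $L\cA_c$ is unchanged by rescaling $x$. As in their work, the bound $A$ is known to the algorithm.

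Let $R(K,\delta)$ be a number of evaluations of a potential and its gradient that suffices for sampling to within total variation distance $\delta$, whenever the Hessian lies between $I$ and $2I$ and the minimizer is known. Altschuler and Chewi (2024) show that $R(K,\delta)$ can be taken to be $\sqrt K$ times a polynomial in $\log(K/\delta)$.

\begin{theorem}\label{th-cost}
Let $V\in\cC(K,L,A)$ and $0<\eps\le1$. Then $A\ge K/27$, and $Z$ can be estimated to within a factor $1\pm\eps$, with probability at least $3/4$, in either of the following ways.
\begin{itemize}
\item[(a)] By one run of~(\ref{eq-run}), with an expected number $O(KA/\eps^2)$ of Gibbs or Metropolis updates. The estimate is exactly unbiased, and each Metropolis update needs one evaluation of $V$.
\item[(b)] With $O\big(n\,[R(K,10^{-4}/n)+\log n]\big)$ evaluations of $V$ and its gradient, where $n=CA/\eps^2$ and $C$ is an absolute constant. This is $\widetilde O(\sqrt K A/\eps^2)$.
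\end{itemize}
\end{theorem}

We first show that, along the cooling path, the action dominates both $\sigma^2$ and $K$. Integrating the quadratic upper bound on $V$ about any point $x$ gives
\begin{equation}
  Z\ \ge\ e^{-V(x)}\,(2\pi/L)^{K/2}
  \label{eq-below}
\end{equation}
so $V$ is bounded below. For $t<1$, the density $p_t$ therefore has Gaussian tails. This justifies the integrations by parts that follow, and the use of $q=|x|^2/2$ as a test function in~(\ref{eq-speed}).

Let $\mu_t^2=E_t|x|^2$ and $Y=x\cdot\nabla V_t-K$. Note that $Y=-\cL q$, and that $\nabla^2V_t\preceq3LI$. Since $E_t[Y]=0$, we have $K\le3L\mu_t^2$. Summing~(\ref{eq-bochner}) with $\phi=q$ then shows that $E_t[Y^2]\le K+3L\mu_t^2\le6L\mu_t^2$. Also, $\Cov_t(q,Y)=\mu_t^2$. The Cauchy--Schwarz inequality now gives
\begin{equation}
  \Var_t(q)\ \ge\ \frac{\mu_t^2}{6L}\ \ge\ \frac K{18L^2}
\end{equation}
On this path $U_t=-\dot\lambda q$. Testing~(\ref{eq-speed}) with $q$ gives $s_t\ge|\dot\lambda|\Var_t(q)/\mu_t$, and so
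\begin{equation}
  6Ls_t^2\ \ge\ \dot\lambda^2\Var_t(q)\ =\ v_t\ \ge\ \dot\lambda^2K/(18L^2)
\end{equation}
Since $\int\dot\lambda^2dt\ge4L^2$, we conclude that $6A\ge\int v_t\,dt\ge2K/9$, and in particular that $A\ge K/27$. The cooling path is regular, because~(\ref{eq-reg}) holds for $t<1$, the curve $\psi_t$ is continuous at $t=1$, and $\int v_t\,dt$ is finite.

The cooling path does not begin at a tractable distribution, so I precede it by the geometric path from the potential $\frac32L|x|^2$ to the potential $V+L|x|^2$. On this first leg, the Hessian lies between $LI$ and $3LI$. Hence $E_t|x|^2\le K/L$, and the Poincar\'e inequality $\Var_t(g)\le E_t|\nabla g|^2/L$ holds (Bakry, Gentil, and Ledoux 2014). Here $U_t=L|x|^2/2-V$, so $|\nabla U_t|\le2L|x|$. It follows that $v_t\le4K$, and that $s_t^2\le v_t/L\le4K/L$.

Compressing the two legs into the two halves of $[0,1]$ doubles the integrals of $v_t$ and $s_t^2$. The combined path therefore has
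\begin{equation}
  \sigma^2\ \le\ 2(4K+6A)\ =\ O(A),\qquad L\cA\ \le\ 2(4K+A)\ =\ O(A)
  \label{eq-whole}
\end{equation}
It begins at a Gaussian, with $Z_0=(2\pi/3L)^{K/2}$, and it satisfies~(\ref{eq-JL}) with $J=2L$ and with $3L$ in place of $L$. Part~(a) now follows from Theorem~\ref{th-eff} and~(\ref{eq-tail}).

For part~(b), use proximal updates with $h=1/(5L)$ on the same path. By~(\ref{eq-prox}), (\ref{eq-whole}), and~(\ref{eq-tail}), an exact run with $n=CA/\eps^2$ fails with probability at most $1/10$, if $C$ is large enough. It remains to simulate this run. With probability at least $0.99$ it has no more than $100n$ transitions, and we give up otherwise. Each transition, from a state $x$, must sample from the potential
\[
  W(x')\ =\ V_t(x')+|x'-y|^2/2h
\]
whose Hessian lies between $4LI$ and $8LI$.

Let $\delta=10^{-4}/n$. Gradient descent on $W$ with stepsize $1/(8L)$ at least halves $|\nabla W|$ at each step. We run it from $x$ until we reach a point $\tilde x$ where $\rho=\nabla W(\tilde x)$ has length at most $\delta\sqrt L$. The potential $W(x')-\rho\cdot x'$ then has the known minimizer $\tilde x$. Its distribution has Kullback--Leibler divergence at most $|\rho|^2/(8L)$ from the one we want, since all linear tilts of $e^{-W}$ have covariance at most $I/(4L)$. By Pinsker's inequality, the two are within total variation distance $\delta$. After rescaling, $R(K,\delta)$ further evaluations thus simulate the transition to within $2\delta$. The whole simulation can be coupled to agree with the exact run, except with probability $0.02$.

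The last step is to bound the time spent in gradient descent. Let $D=-\inf V$. By Jensen's inequality,
\[
  Z\exp\big(-L\,E_1|x|^2\big)\ \le\ \int e^{-V-L|x|^2}dx\ \le\ (2\pi/L)^{K/2}
\]
so~(\ref{eq-below}) gives $D\le L\,E_1|x|^2$. On the cooling path, testing~(\ref{eq-speed}) with $q$ shows that $\dot\mu_t\le s_t$. Therefore $D\le(\sqrt K+\sqrt A)^2=O(A)$.

Next, if $x_*$ minimizes $W$, convexity and an integration by parts give
\[
  E[W(x')\,|\,y]-W(x_*)\ \le\ E[(x'-x_*)\cdot\nabla W(x')\,|\,y]\ =\ K
\]
Since $V_t\le W$ and $W(x_*)\le W(x)$, an exact transition satisfies $E[V_t(x')\,|\,x]\le V_t(x)+3K/2$. On both legs $V_t(x)$ is non-increasing in $t$, and the run begins with $E[V_0(x_0)]=K/2$. Given a schedule with at most $100n$ transitions, the expected potential is therefore $O(Kn)$ throughout.

The upper bound on the Hessian implies that $|\nabla V_t|^2\le6L(V_t+D)$, so $E|\nabla W(x)|^2=O(LKn)$ at every transition. By Markov's inequality, with probability at least $0.99$ all of these squared gradients are $O(LKn^2)$. As $K=O(n)$, we can then cut off each descent after $O(\log n)$ steps. The total probability of failure is at most $0.14$, which proves part~(b). Because the transitions are simulated only approximately, this second estimate is not exactly unbiased.

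\section{Demonstration that the cost cannot be reduced}\label{sec-low}

To see that Theorem~\ref{th-cost} is close to the best possible, we consider arbitrary randomized algorithms that learn about $V$ through queries of one of two kinds. A \emph{gradient query} at $x$ returns $V(x)$ and $\nabla V(x)$. A \emph{line query} at $(x,i)$ returns the entire function $z\mapsto V(x+ze_i)-V(x)$, where $e_i$ is the $i$th coordinate vector.

One line query is enough for a Gibbs or Metropolis update. The value of $V$ at the initial state can be found with $K$ line queries, starting from the origin, and can then be tracked as the run proceeds. Theorem~\ref{th-cost}(a) thus uses $O(KA/\eps^2)$ line queries.

\begin{theorem}\label{th-low}
There are constants $c,C>0$, depending only on $r$, for which the following holds. Let $0<\eps\le1/9$, $A\ge1$, and $\Lambda=\log_2(A/\eps^2)$, and suppose that $K\ge\Lambda$ and $A\ge CK\Lambda^8$. Consider any algorithm that, for every $V\in\cC(K,L,A)$, estimates $Z$ to within a factor $1\pm\eps$ with probability at least $3/4$. For some $V$ in this class, its expected number of queries is at least
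\[
  \frac{c\,KA}{\eps^2\Lambda^{10}}\ \ \mbox{if it uses line queries,}\qquad
  \frac{c\,A}{\eps^2\Lambda^{9}}\ \ \mbox{if it uses gradient queries.}
\]
\end{theorem}

The construction hides extra mass of order $\eps$ in one of many regions. Hiding mass in this way is a standard device (see, for example, He and Zhang 2025). The point to be established is that the action grows only as $\eps^2$ times the number of regions.

Let $2\le k\le K$, and mark off $\lfloor K/k\rfloor$ disjoint groups of $k$ coordinates. Fix a smooth non-decreasing function $\eta$ that is zero on $(-\infty,0]$ and one on $[1,\infty)$. Let $M=9\eps\,2^k$, and note that $M\le2^k$. For each group $B$, and each sign pattern $\zeta\in\{-1,1\}^B$, define
\begin{equation}
  V_{B,\zeta}(x)\ =\ \tfrac12|x|^2\ -\ \log(1+M)\prod_{i\in B}\eta(k\zeta_ix_i)
\end{equation}
Let $V_\emptyset(x)=|x|^2/2$. All these potentials vanish at the origin, as do their gradients. The Hessian of the second term has one non-zero block, which is $k\times k$ with entries of size $O(k^3)$. So we can take $L=C_1k^4$ for an absolute constant $C_1$. Rescaling $x$ converts this to any other value of $L$.

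We can write $e^{-V_{B,\zeta}}=e^{-V_\emptyset}(1+b)$. Here $0\le b\le M$, and $b$ vanishes outside the orthant $O$ on which $\zeta_ix_i>0$ for all $i\in B$. Moreover, $b=M$ wherever all these $\zeta_ix_i$ are at least $1/k$. That set has standard Gaussian probability at least $2^{-k}(1-0.8/k)^k\ge2^{-k}/3$. Hence
\begin{equation}
  \frac{Z_{B,\zeta}}{Z_\emptyset}\ \ge\ 1+3\eps\ >\ \frac{1+\eps}{1-\eps}
  \label{eq-sep}
\end{equation}
and no estimate can be acceptable for both potentials.

To bound the action, we use $\lambda$ itself as the parameter of the cooling path, and look first at the coordinates in $B$ alone. Their density is $p=\gamma\,(1+b)/\omega$, where $\gamma$ is the $N(0,(1+\lambda)^{-1}I_k)$ density and $\omega=1+E_\gamma[b]\ge1$. Let $q$ be half the squared length of these coordinates. Under $\gamma$, it is independent of their signs, and has variance $\kappa^2=k/(2(1+\lambda)^2)$. Therefore
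\begin{equation}
  |E_p[q]-E_\gamma[q]|\ \le\ M\,E_\gamma\big[1_O\,|q-E_\gamma[q]|\big]\ \le\ M2^{-k}\kappa\ \le\ \kappa
\end{equation}
Using $(1+b)^2\le2+2M^21_O$, and the same independence, we then get
\begin{equation}
  E_\gamma\big[(1+b)^2(q-E_p[q])^2\big]\ \le\ (2+2M^22^{-k})\cdot2\kappa^2
\end{equation}
For any test function $g$,
\begin{equation}
  \Cov_p(q,g)\ =\ \omega^{-1}E_\gamma\big[(1+b)\,(q-E_p[q])\,(g-E_\gamma[g])\big]
\end{equation}
The Gaussian Poincar\'e inequality, together with $\gamma\le\omega p$, gives $\Var_\gamma(g)\le\omega E_p|\nabla g|^2/(1+\lambda)$. By the Cauchy--Schwarz inequality, the squared speed for this group is thus at most
\[
  2k\,(1+M^22^{-k})\,/\,(1+\lambda)^3
\]
Every other coordinate is Gaussian, and the Poincar\'e inequality bounds its squared speed by $1/(2(1+\lambda)^3)$. We add these contributions using~(\ref{eq-add}), and return to the parameter $t$ using $|\dot\lambda|\le2rL$. The result is
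\begin{equation}
  L\cA_c\ \le\ 2rL^2\int_0^\infty\frac{2\,(K+kM^22^{-k})}{(1+\lambda)^3}\,d\lambda
  \ \le\ C_2\,k^8\,\big(K+k\,\eps^22^k\big)
  \label{eq-hardaction}
\end{equation}
where $C_2\ge1$ depends only on $r$. The same bound holds for $V_\emptyset$.

Now take $C=2C_2$, and let $k=\lfloor\log_2(A/(C\eps^2\Lambda^9))\rfloor$. The hypotheses give $A/(C\eps^2\Lambda^9)\ge81$, so $2\le k\le\Lambda\le K$. Each of the two terms on the right of~(\ref{eq-hardaction}) is at most $A/2$, so all our potentials belong to $\cC(K,L,A)$.

Run the algorithm on $V_\emptyset$, and let $N_\emptyset$ be its expected number of queries. Run it again, with the same random numbers, on $V_{B,\zeta}$, with $(B,\zeta)$ chosen uniformly. The two runs agree until some query receives different answers. By~(\ref{eq-sep}), this must happen with probability at least $1/2$.

A line query at $(x,i)$ can receive different answers only if $i\in B$ and $\zeta_jx_j>0$ for every other $j\in B$. This is true of at most two of the $\lfloor K/k\rfloor2^k$ pairs. A gradient query at $x$ can receive different answers only if $x\in O$, which has probability at most $2^{-k}$. Hence $N_\emptyset\ge\lfloor K/k\rfloor2^k/4$ for line queries, and $N_\emptyset\ge2^k/2$ for gradient queries. Since $2^k\ge A/(2C\eps^2\Lambda^9)$ and $\lfloor K/k\rfloor\ge K/(2\Lambda)$, the theorem follows.

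\section{Relationship to other analyses based on the action}\label{sec-lang}

The use of the action to analyse annealing is due to Guo, Tao, and Chen (2025, 2026). For the exact Langevin diffusion, they prove that a run of duration $32\cA/\eps^2$ estimates the normalizing constant to relative error $\eps$. Their argument uses Girsanov's theorem to compare the diffusion with a process that follows the path exactly. The diffusion must then be discretized. Errors accumulate over the whole run, so the stepsize has to shrink as the duration grows, and this produces the square in~(\ref{eq-gtc}).

Transitions that leave $p_t$ invariant have no such error, but they make jumps, and it is not evident that a quantity defined by continuous transport should govern them. Theorem~\ref{th-eff} shows that it does. Apart from the term $\sigma^2$, one sweep is worth a time of order $1/L$ of the exact diffusion, whatever the dimension and however long the run.

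The closest predecessor of Theorem~\ref{th-gen} is the work of He, Jiang, Lei, Wang, and Zhang (2026). They apply reversible transitions at the times of a Poisson clock, and bound the error in the distribution of the final state by a discrete action. Theorem~\ref{th-gen} concerns the weights instead, and allows non-reversible transitions on general state spaces. It also implies a guarantee for the final state, since by~(\ref{eq-valid}) its total variation distance from $p_1$ is at most $E|w_*-1|/2\le\sqrt H$.

The ingredients of that theorem are familiar in other settings. The best constant in~(\ref{eq-tau}) is the squared dual norm used by Kipnis and Varadhan (1986). For reversible transitions it is also the friction coefficient with which Sivak and Crooks (2012) describe dissipation in the limit of slow driving. Working with square roots of densities is standard in quantum versions of annealing (Somma, Boixo, Barnum, and Knill 2008). In the quantum setting, Cunningham and Roland (2024) used Poisson times to obtain a differential equation for the averaged state.

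\section{Relationship to analyses based on mixing}\label{sec-mix}

Most other rigorous treatments replace Neal's independence assumption by an assumption about the rate of convergence. Andrieu, Ridgway, and Whiteley (2016) use Poincar\'e inequalities for diffusions. A recent preprint (arXiv:2612.40430) obtains asymptotic normality, and a variance bound for the log weight, under geometric mixing conditions.

Bounds in terms of convergence rates follow as special cases from the results here. If every $T_t$ has spectral gap at least $\theta$, we can take $\tau_t=v_t/\theta$ in Theorem~\ref{th-gen}. If every $p_t$ has Poincar\'e constant at most $C_P$, then $\cA\le C_P\sigma^2$, so $O((1+JC_P)\sigma^2/\eps^2)$ Gibbs sweeps suffice. The action can be far smaller than $C_P\sigma^2$, however, since a bottleneck contributes to it only to the extent that the path moves mass across that bottleneck.

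For strongly log-concave densities, the convergence rate of Gibbs sampling was found by Ascolani, Lavenant, and Zanella (2024). The argument in Section~\ref{sec-eff} uses no convexity. It rests on~(\ref{eq-bochner}), which is Bochner's integrated identity (Bakry, Gentil, and Ledoux 2014) taken one pair of coordinates at a time. The device of splitting a function into divergences along lines, and then arguing by duality, is one that I recall from work of Kook and Vempala (2026) on spectral gaps for hit-and-run.

Ge, Lee, and Lu (2020) estimate normalizing constants of well-conditioned, strongly log-concave densities with $\widetilde O(K^{4/3}/\eps^2)$ gradients. In that special case, their bound is better than the $\widetilde O(K^{3/2}/\eps^2)$ given by Theorem~\ref{th-cost}(b) with the sampler quoted there. They also prove a lower bound of $K^{1-o(1)}/\eps^{2-o(1)}$, which corresponds to $A$ of order $K$. Theorem~\ref{th-low} covers the much larger actions that arise without convexity.

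\section{Discussion}\label{sec-disc}

These results support Neal's suggestion that effort is better spent on many distributions than on equilibrating at each one. The suggestion can be taken to its limit, with a single coordinate updated per distribution. In the worst case over smooth densities of a given action, the resulting method is optimal up to logarithmic factors among all methods that use line queries, in the range covered by Theorem~\ref{th-low}.

The guarantees have two limitations. They bound the spread of $\sqrt{w_*}$, not the variance of $w_*$, so they do not by themselves justify standard errors computed from the sample variance of the weights. They are also uninformative when isolated modes exchange substantial mass along the path, as in Neal's example with two modes. The action is then enormous, yet averaging over many runs may still work, because the weights correct the proportions. Agarwal, Iyer, Jameson, Son, and Wimmer (2026) and Son (2026) analyse multimodal problems for Langevin transitions by other means.

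For gradient queries, the upper and lower bounds still differ by $R(K,\delta)$, the cost of one sample from a well-conditioned log-concave density. Any improvement for that problem carries over directly. Samplers whose query counts are subpolynomial in $K$ have recently been announced (OpenAI 2026; Guo, Yuan, He, Liang, Tao, and Chen 2026). I have not verified that they apply at the accuracy needed here, and have not used them. A bound of $R(K,\delta)=(K/\delta)^{o(1)}$ would make the cost in Theorem~\ref{th-cost}(b) equal to $(A/\eps^2)^{1+o(1)}$, matching Theorem~\ref{th-low}.

\section*{References}

\begin{description}
\itemsep 0pt

\item Agarwal, A., Iyer, G., Jameson, A., Son, S., and Wimmer, W.\ (2026) ``Convergence of Langevin AIS for multimodal distributions'', arXiv:2604.17526.

\item Altschuler, J.~M.\ and Chewi, S.\ (2024) ``Faster high-accuracy log-concave sampling via algorithmic warm starts'', {\em Journal of the ACM}, vol.~71.

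\item Ambrosio, L., Gigli, N., and Savar\'e, G.\ (2008) {\em Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd edition, Basel: Birkh\"auser.

\item Andrieu, C., Ridgway, J., and Whiteley, N.\ (2016) ``Sampling normalizing constants in high dimensions using inhomogeneous diffusions'', preprint.

\item Ascolani, F., Lavenant, H., and Zanella, G.\ (2024) ``Entropy contraction of the Gibbs sampler under log-concavity'', preprint.

\item Bakry, D., Gentil, I., and Ledoux, M.\ (2014) {\em Analysis and Geometry of Markov Diffusion Operators}, Springer.

\item Cunningham, J.\ and Roland, J.\ (2024) ``Eigenpath traversal by Poisson-distributed phase randomisation'', {\em Conference on the Theory of Quantum Computation, Communication and Cryptography}.

\item ``Densely annealed importance sampling: Asymptotic normality, adaptive schedules and parallel-in-time implementation'', arXiv:2612.40430.

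\item Ge, R., Lee, H., and Lu, J.\ (2020) ``Estimating normalizing constants for log-concave distributions: Algorithms and lower bounds'', {\em Symposium on Theory of Computing}, arXiv:1911.03043.

\item Guo, W., Tao, M., and Chen, Y.\ (2025) ``Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling'', {\em International Conference on Learning Representations}.

\item Guo, W., Tao, M., and Chen, Y.\ (2026) ``Complexity analysis of normalizing constant estimation: From Jarzynski equality to annealed importance sampling and beyond'', {\em International Conference on Learning Representations}, arXiv:2502.04575.

\item Guo, W., Yuan, B., He, Y., Liang, J., Tao, M., and Chen, Y.\ (2026) ``Subpolynomial-query proximal sampling beyond log-concavity'', arXiv:2611.03442.

\item He, Y., Jiang, T., Lei, Z., Wang, S., and Zhang, C.\ (2026) ``Understanding simulated annealing: From weak Poincar\'e inequalities to a discrete optimal transport framework'', arXiv:2605.05877.

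\item He, Y.\ and Zhang, C.\ (2025) ``On the query complexity of sampling from non-log-concave distributions'', {\em Conference on Learning Theory}.

\item Jarzynski, C.\ (1997) ``Nonequilibrium equality for free energy differences'', {\em Physical Review Letters}, vol.~78, pp.~2690-2693.

\item Kipnis, C.\ and Varadhan, S.~R.~S.\ (1986) ``Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions'', {\em Communications in Mathematical Physics}, vol.~104, pp.~1-19.

\item Kook, Y.\ and Vempala, S.~S.\ (2026) ``Spectral gaps of hit-and-run and coordinate hit-and-run'', preprint.

\item Lee, Y.~T., Shen, R., and Tian, K.\ (2021) ``Structured logconcave sampling with a restricted Gaussian oracle'', {\em Conference on Learning Theory}.

\item Neal, R.~M.\ (1998) ``Annealed importance sampling'', arXiv:physics/9803008. Published in 2001 in {\em Statistics and Computing}, vol.~11, pp.~125-139.

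\item OpenAI (2026) ``Subpolynomial query complexity for well-conditioned log-concave sampling'', preprint at \texttt{github.com/openai/math}.

\item Sivak, D.~A.\ and Crooks, G.~E.\ (2012) ``Thermodynamic metrics and optimal paths'', {\em Physical Review Letters}, vol.~108, 190602.

\item Somma, R.~D., Boixo, S., Barnum, H., and Knill, E.\ (2008) ``Quantum simulations of classical annealing processes'', {\em Physical Review Letters}, vol.~101, 130504.

\item Son, S.\ (2026) ``Rapid convergence of Langevin AIS for multimodal distributions on $\R^d$'', arXiv:2610.24567.

\item Wielens, N.\ (1985) ``The essential self-adjointness of generalized Schr\"odinger operators'', {\em Journal of Functional Analysis}, vol.~61, pp.~98-115.

\end{description}

\end{document}
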